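\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pto}{\overset{p}{\longrightarrow}}

\title{Rank correlations without nonsense for random walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spearman's rho and Kendall's tau see two series only through their rank scatterplot, which retains neither magnitudes nor time order. For independent random walks both coefficients have random limits, and we show that this defect is shared by every nontrivial rank statistic that is weakly continuous. We prove that the scatterplot nevertheless determines the dependence between the walks. For centred increments with finite variances that satisfy Cram\'er's condition, it yields a consistent estimator of the entire joint increment distribution, up to coordinate scales and a common change of sign. These ambiguities are unavoidable. We obtain a rank test of independence whose size tends to zero and whose power tends to one at every dependent law in the model. We also construct an explicit spectral version of Kendall's tau that converges to $(2/\pi)\arcsin r$, where $r$ is the increment correlation. Under exponential moments, a bias-corrected version attains the rate $n^{-1/2}$ up to logarithmic factors.
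\end{abstract}

\section{Introduction}

A long record does not make the correlation between two random walks trustworthy. Yule~\cite{yule} found this experimentally, Phillips~\cite{phillips} identified the Brownian limit, and Ernst et al.~\cite{ernst} computed its variance. Sz\'ekely and Rizzo~\cite[\S\,21.1]{szekely} called the phenomenon contagious after observing it for distance correlation, whose random limit was derived by Zhu and Xie~\cite{zhuxie}.

Xie and Zhu~\cite{xiezhu} asked whether ranks offer protection. They proved that Spearman's rho and Kendall's tau converge to nondegenerate Brownian functionals, so the usual tests reject a true null hypothesis with probability tending to one. Brownian critical values repair the size, but they exhibited dependent walks against which the repaired tests have only trivial power. They closed by asking for rank correlation tests with both size control and good power.

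Classical rank correlations are functions of the unordered set of rank pairs, which we call the rank scatterplot. One might suspect that this set is itself uninformative. It cannot be differenced, because it does not say which point follows which. Its axes are distorted by unknown transformations that depend on the paths. Moreover, a planar walk is recurrent, so most neighbours of a typical point are not its neighbours in time. We ask how much of the true dependence survives in the rank scatterplot.

Existing remedies use more of the data. The tests of Boguslavskaya~\cite{bog} for L\'evy processes use successive increments, and the unit root tests of Zhou et al.~\cite{zhou} use the ranks of increments. Among works that discard time, Pemantle et al.~\cite{pemantle} recovered the range and endpoint of a Brownian path in dimension at least three from a projected occupation measure. Huang and Schneider~\cite{huang} proposed algorithms for fitting linear dynamics to unordered observations. Our starting point is diffraction theory, where the second-order spectrum of a random chain is classical \cite{debye,baake}. Recovering phases from higher-order correlations is also an old idea \cite{adler}. We know of no earlier result that recovers an increment distribution from unordered ranks.

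We prove three things. First, contagion is a theorem: a weakly continuous rank statistic that concentrates for independent walks is asymptotically constant on all data sets. Second, and this is the main result, the rank scatterplot determines the joint increment distribution up to the symmetries that it cannot see. Independence can therefore be tested consistently against every alternative in the model, including that of \cite{xiezhu}, from the same data that Spearman's rho uses. Third, an explicit rank correlation is free of nonsense, and a corrected version estimates the increment correlation almost as fast as is possible from the complete paths.

Section~\ref{sec:model} sets out the model and the contagion result. Section~\ref{sec:recovery} recovers the increment distribution, and Section~\ref{sec:kendall} introduces the new coefficient. Section~\ref{sec:tests} treats testing, and Section~\ref{sec:discussion} records limitations and open questions. All proofs are in the supplementary material at the end.

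\section{The rank scatterplot}\label{sec:model}
\subsection{Model and statistics}

Let $Z_k=(X_k,Y_k)=\zeta_1+\cdots+\zeta_k$, where $\zeta_k=(\varepsilon_k,\eta_k)$ has law $P$ and characteristic function $\varphi$.

\begin{assumption}[Random walks]\label{ass}
(i) The pairs $\zeta_k$ are independent and identically distributed, with continuous marginals. (ii) $\E\zeta_1=0$ and $\E|\zeta_1|^2<\infty$. (iii) Cram\'er's condition $\limsup_{|\xi|\to\infty}|\varphi(\xi)|<1$ holds.
\end{assumption}

The two coordinates of an increment may be dependent. Condition (iii) holds whenever $P$ has an absolutely continuous component. It implies $\sup_{|\xi|\ge1}|\varphi(\xi)|<1$, so the inequality $1-|\varphi(2\xi)|^2\le4\{1-|\varphi(\xi)|^2\}$ gives, for some $c>0$,
\begin{equation}\label{eq:cramer}
1-|\varphi(\xi)|\ge c\min(|\xi|^2,1),\qquad \xi\in\mathbb R^2 .
\end{equation}
In particular, $Q(v)=\E(v\cdot\zeta_1)^2$ is positive definite, and the correlation $r$ of $\varepsilon_1$ and $\eta_1$ lies in $(-1,1)$.

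Let $R_k$ and $S_k$ be the ranks of $X_k$ and $Y_k$ among the first $n$ levels, and put
$$
W_k=(U_k,V_k)=(R_k,S_k)/(n+1).
$$
The \emph{rank scatterplot} is the empirical measure $\nu_n$ of $W_1,\ldots,W_n$. It is equivalent to the permutation that sends each $R_k$ to $S_k$. Throughout, a \emph{rank statistic} is a function of $\nu_n$ alone.

Two features of $P$ are invisible in $\nu_n$. Positive rescaling of either coordinate preserves the ranks. Also, $(Z_{n+1-k}-Z_{n+1})_{k\le n}$ has the same rank scatterplot as $(Z_k)_{k\le n}$, and its increments have the law $P^-$ of $-\zeta_1$.

\subsection{Why stable rank statistics fail}

Write $d$ for the Prokhorov distance. Call a sequence of rank statistics $T_n$ \emph{stable} if, for each $\delta>0$, there is $\delta'>0$ such that $|T_n(\nu)-T_n(\nu')|\le\delta$ for all large $n$ and all scatterplots with $d(\nu,\nu')\le\delta'$. Frequencies of order patterns among a fixed number of points are stable \cite{hoppen}. Hence so are Spearman's rho, Kendall's tau, Hoeffding's $D$ and the Bergsma--Dassios--Yanagimoto $\tau^*$.

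\begin{proposition}\label{prop:stable}
Suppose that $T_n$ is stable and that $T_n(\nu_n)\pto t$, a constant, for two independent Gaussian random walks. Then $\max_\nu|T_n(\nu)-t|\to0$, where the maximum is over all rank scatterplots of size $n$.
\end{proposition}

The proof extends the support argument of Zhu and Xie~\cite{zhuxie}. The coarse shape of the scatterplot can imitate any copula, so consistent inference must rely on its fine structure.

\section{Recovery of the increment distribution}\label{sec:recovery}
\subsection{Spectra that do not involve time order}

Put $G=\varphi/(1-\varphi)$ on $\mathbb R^2\setminus\{0\}$. Let $\Xi_p$ consist of the tuples $\boldsymbol\xi=(\xi_1,\ldots,\xi_p)$ of planar vectors that sum to zero and have no vanishing nonempty proper subsum. Define
\begin{equation}\label{eq:B}
B_p(\boldsymbol\xi;P)=\sum_{\sigma}\prod_{a=1}^{p-1}G(\xi_{\sigma(1)}+\cdots+\xi_{\sigma(a)}),\qquad\boldsymbol\xi\in\Xi_p,
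\end{equation}
where $\sigma$ ranges over the permutations of $1,\ldots,p$. For a two-sided walk, this is the sum of $\E\exp(\ii\sum_a\xi_a\cdot Z_{k_a})$ over distinct times with $k_1=0$. Every time order is included, so the spectra mix the walk with its reversal. Three of them suffice to undo the mixing.

\begin{proposition}\label{prop:identify}
Let $P$ and $\widetilde P$ be centred laws with finite variances that satisfy \eqref{eq:cramer}. If their spectra $B_2$, $B_3$ and $B_4$ agree, then $\widetilde P=P$ or $\widetilde P=P^-$.
\end{proposition}

\subsection{Estimating the spectra from ranks}

We work in a small window, where ranking acts almost linearly. Let $\ell=\log n$ and $\alpha_k=(1-\ell|W_k-w_0|)_+$, where $w_0\in[1/8,7/8]^2$ is a function of $\nu_n$ that maximizes $\sum_k\alpha_k$. Let $\psi$ be the characteristic function of a smooth density supported in the unit disc. Define
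$$
\widehat B_p(\boldsymbol\xi)=\frac1{\sum_k\alpha_k}\sum_{k_1,\ldots,k_p}\alpha_{k_1}\prod_{a=2}^p\exp\{\ii n^{1/2}\xi_a\cdot(W_{k_a}-W_{k_1})\}\,\psi\{n^{1/2}(W_{k_a}-W_{k_1})/\ell\},
$$
where the indices are distinct. Let $\Xi_{p,n}$ be the part of $\Xi_p$ on which all nonempty proper subsums have norm between $1/\log\ell$ and $\log\ell$. Say that a law $P'$ \emph{fits} if
$$
\sum_{p=2}^4\int_{\Xi_{p,n}}|\widehat B_p(\boldsymbol\xi)-B_p(\boldsymbol\xi;P')|\dd\xi_2\cdots\dd\xi_p\le\ell^{-1/4}.
$$
Write $P^D$ for the law of $D\zeta_1$, and $\mathcal D_A$ for the set of diagonal matrices with diagonal entries in $[1/A,A]$.

\begin{proposition}\label{prop:fit}
Under Assumption~\ref{ass}, for each $\delta>0$ there is $A$ such that, with probability at least $1-\delta-o(1)$, the law $P^D$ fits for some $D\in\mathcal D_A$.
\end{proposition}

\subsection{A consistent estimator}

We select among the fitting laws by exhausting the model with compact sets, as in Dembo and Peres~\cite{dembo}. Let $\mathcal M_k$ contain the centred laws that have $\E|\zeta_1|^2\le k$, satisfy \eqref{eq:cramer} with $c=1/k$, and lie at distance either zero or at least $1/k$ from the product of their marginals. For each scatterplot, let $\widehat P_n$ be a fitting law from the first $\mathcal M_k$ that contains one. Use the standard Gaussian law if none exists.

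To fix the scales, let $P^\circ$ denote $P$ with its coordinates rescaled so that $\E e^{-|\varepsilon_1|}=\E e^{-|\eta_1|}=1/2$. A law for which this is impossible is left unchanged.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the rank statistic $\widehat P_n$ satisfies
$$
\min\bigl[d(\widehat P_n^\circ,P^\circ),\ d\{\widehat P_n^\circ,(P^-)^\circ\}\bigr]\pto0 .
$$
Moreover, with probability tending to one, $\widehat P_n$ is a product law if and only if the two walks are independent.
\end{theorem}

Thus the two losses described in Section~\ref{sec:model} are the only ones. For example, Spearman's rho and Kendall's tau of the \emph{increments} are unaffected by both, and are weakly continuous at laws with continuous marginals. They are therefore consistently estimated from the unordered ranks of the \emph{levels}.

\section{A spectral version of Kendall's tau}\label{sec:kendall}
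\subsection{The coefficient and its limit}

Fix a smooth $\chi:[0,1]\to[0,1]$, symmetric about $1/2$, equal to one on $[1/8,7/8]$ and supported in $[1/16,15/16]$. The tapered periodogram of the scatterplot is
$$
I_n(\xi)=\Bigl|\frac1n\sum_{k=1}^n\chi(U_k)\chi(V_k)e^{\ii\xi\cdot W_k}\Bigr|^2,\qquad \xi=(\xi^{(1)},\xi^{(2)})\in\mathbb R^2 .
$$
Kendall's tau compares the four quadrants for differences between points. We compare them for high frequencies instead, and define
\begin{equation}\label{eq:kappa}
\widehat\kappa_K=-\int_{K\le|\xi|\le2K}\sgn(\xi^{(1)}\xi^{(2)})I_n(\xi)\dd\xi\Big/\int_{K\le|\xi|\le2K}I_n(\xi)\dd\xi .
\end{equation}
This rank statistic lies in $[-1,1]$, is symmetric in the two series, and changes sign when one ranking is reversed.

In this section we take unit increment variances. The law $P$ may depend on $n$, provided that $c$ in \eqref{eq:cramer} is fixed and $|\zeta_1|^2$ is uniformly integrable.

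\begin{theorem}\label{thm:kappa}
Under Assumption~\ref{ass}, if $K\to\infty$ and $K=o(n^{1/2})$, then
$$
\widehat\kappa_K-\frac2\pi\arcsin r\pto0 .
$$
\end{theorem}

The limit is Kendall's tau of a Gaussian pair with correlation $r$. Near each point, ranking stretches the axes by random local times $a$ and $b$. The spectral mass of the first quadrant is then proportional to
\begin{equation}\label{eq:angle}
\int_0^{\pi/2}\frac{\dd\vartheta}{Q(a\cos\vartheta,b\sin\vartheta)}=\frac1{ab}\int_0^\infty\frac{\dd t}{1+2rt+t^2}=\frac{\arccos r}{ab(1-r^2)^{1/2}} .
\end{equation}
For the second quadrant, $r$ is replaced by $-r$. The random factor $ab$ therefore cancels in \eqref{eq:kappa}.

With iterated limits, only a functional limit theorem is needed.

\begin{corollary}\label{cor:general}
Suppose that two series, after separate increasing transformations and rescaling of time to $[0,1]$, converge jointly in distribution in the uniform topology. Suppose that the limit law is absolutely continuous with respect to that of a planar Brownian motion with correlation $r\in(-1,1)$. Then, for every $\delta>0$,
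$$
\lim_{K\to\infty}\limsup_{n\to\infty}\pr\{|\widehat\kappa_K-(2/\pi)\arcsin r|>\delta\}=0 .
$$
\end{corollary}

This covers all the walks in \cite{xiezhu}. It also covers nearly integrated autoregressions, and integrated series whose dependent increments obey an invariance principle, with $r$ the long-run correlation.

\subsection{A nearly parametric rate}

For a rate, we smooth the weights in \eqref{eq:kappa} and apply Richardson extrapolation. Fix a smooth $w\ge0$ supported in $[1,2]$ with $\int w(t)\dd t/t=1$. Let $J=\lceil\log^2n\rceil$, and let $s_J(\vartheta)=(4/\pi)\sum_{j\le J,\ j\text{ odd}}\sin(2j\vartheta)/j$, a Fourier partial sum of $\sgn(\sin2\vartheta)$. Put $g_0(\xi)=w(|\xi|)$ and $g_1(\xi)=-w(|\xi|)s_J(\arg\xi)$. Define
$$
\mathcal I_K(g)=\int g(\xi/K)I_n(\xi)\dd\xi,\qquad
\widetilde\kappa=\frac{\sum_{l=1}^mc_l\,\mathcal I_{lK}(g_1)}{\sum_{l=1}^mc_l\,\mathcal I_{lK}(g_0)},\qquad
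c_l=2(-1)^{l-1}\binom{2m}{m+l}\Big/\binom{2m}{m},
$$
with $\widetilde\kappa=0$ if the denominator vanishes.

\begin{theorem}\label{thm:rate}
Let Assumption~\ref{ass} hold.

(a) If $\E e^{a|\zeta_1|}$ is bounded for some $a>0$, take $m=\lceil\log n\rceil$ and $K=n^{1/2}/\log^2n$. Then
$$
\widetilde\kappa-\frac2\pi\arcsin r=O_p(n^{-1/2}\log^{26}n).
$$

(b) If $\E|\zeta_1|^{2m+2}$ is bounded for a fixed integer $m\ge1$, take $K=n^{m/(2m+1)}$. Then the error is $O_p(n^{-m/(2m+1)}\log^{23}n)$.
\end{theorem}

The power of $n$ in (a) is optimal. For Gaussian increments, the complete paths with correlations $r$ and zero have Kullback--Leibler divergence $-(n/2)\log(1-r^2)$, which vanishes when $r=o(n^{-1/2})$. We have not optimized the logarithmic factors.

\section{Rank tests and their power}\label{sec:tests}

The following consequences of Theorems~\ref{thm:main} and~\ref{thm:rate} are immediate. They answer the closing question of \cite{xiezhu} for the walks of Assumption~\ref{ass}.

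\begin{corollary}\label{cor:test}
(a) Reject independence when $\widehat P_n$ is not a product law. For every fixed $P$ satisfying Assumption~\ref{ass}, the rejection probability tends to zero if the walks are independent and to one otherwise.

(b) In the setting of Theorem~\ref{thm:rate}(a), reject when $|\widetilde\kappa|>n^{-1/2}\log^{27}n$. The rejection probability tends to zero under independence, and to one if $|r|\ge n^{-1/2}\log^{28}n$.
\end{corollary}

Xie and Zhu's alternative has standard normal $\varepsilon_1$ and $\eta_1=(\varepsilon_1^2-1)/2^{1/2}$. Its Brownian limit is the same as under independence. Since
$$
|\varphi(s,t)|=(1+2t^2)^{-1/4}\exp\{-s^2/(2+4t^2)\}
$$
vanishes at infinity, Assumption~\ref{ass} holds, and the test in (a) detects this alternative with probability tending to one.

\section{Discussion}\label{sec:discussion}

Nonsense rank correlation arises from the scale at which the usual coefficients examine the data. They summarize the coarse shape of the scatterplot, which stays random as $n$ grows. The fine structure obeys a law of large numbers and identifies the dependence.

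Our results are asymptotic. When time order and magnitudes are available, differencing is far simpler. The estimator $\widehat P_n$ is not designed for computation, and Theorem~\ref{thm:main} is pointwise in $P$. We have not studied finite-sample tuning. Open questions include a limit distribution for $\widetilde\kappa$, the optimal rate for estimating $P$ from ranks, and whether Theorem~\ref{thm:main} needs Cram\'er's condition.

\section*{Supplementary material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proof of Proposition~\ref{prop:stable}}\label{s:stable}

For a planar probability measure $\mu$, let $\mathcal C(\mu)$ be its image under its two marginal distribution functions. By P\'olya's theorem, $\mathcal C$ is weakly continuous at measures with atomless marginals. Donsker's theorem therefore shows that $\nu_n$ converges in distribution to $\nu_\infty$, the image under $\mathcal C$ of the Brownian occupation measure.

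Let $\nu$ be any copula, viewed as a measure. Approximate it by a finitely supported measure. Choose a piecewise linear path, with neither coordinate constant on any piece, that spends nearly all its time near these atoms in the right proportions. Its occupation measure $\mu$ has atomless marginals and is close to $\nu$, so $\mathcal C(\mu)$ is close to $\nu$. Translating the path to start at zero does not change $\mathcal C(\mu)$. Since Wiener measure has full support, $\nu_\infty$ falls in every neighbourhood of $\nu$ with positive probability.

If the conclusion fails, there are scatterplots $\nu_n'$ with $|T_n(\nu_n')-t|>2\delta$ along a subsequence on which $\nu_n'$ converges to a copula. Along it, $\liminf\pr\{d(\nu_n,\nu_n')\le\delta'\}>0$. Stability then contradicts $T_n(\nu_n)\pto t$.\qed

\section{Proof of Proposition~\ref{prop:identify}}

Since $B_2=2\re G$, we may write $G=g+\ii h$ and $\widetilde G=g+\ii\widetilde h$. Here $g$ is even, $h$ and $\widetilde h$ are odd, and all three are continuously differentiable away from zero. Also $t^2g(tv)\to2/Q(v)$ as $t\to0$.

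Fix nonzero $\xi,\xi'$ with $\xi'\ne\pm\xi$. For small $u\ne0$, put
$$
\Delta=h(\xi+u)-h(\xi),\qquad \Sigma=g(\xi+u)+g(\xi).
$$
A prime indicates that $\xi'$ replaces $\xi$, and a tilde that $\widetilde h$ replaces $h$. By \eqref{eq:B},
$B_3=2\sum_{a<b}\{g(\xi_a)g(\xi_b)+h(\xi_a)h(\xi_b)\}$. Equality of the third-order spectra at $(\xi,u,-\xi-u)$ gives
\begin{equation}\label{eq:third}
h(u)\Delta-\widetilde h(u)\widetilde\Delta=\widetilde h(\xi)\widetilde h(\xi+u)-h(\xi)h(\xi+u).
\end{equation}
The left side therefore has a limit as $u\to0$, and the same holds at $\xi'$.

Next, $B_4$ is the sum of
$$
\{G(\xi_a)+G(\xi_b)\}\,G(\xi_a+\xi_b)\,\{G(-\xi_c)+G(-\xi_e)\}
$$
over the six ordered splittings $(\{a,b\},\{c,e\})$ of $\{1,2,3,4\}$. Evaluate it at $(\xi+u,-\xi,-\xi'-u,\xi')$. Four of the terms are continuous at $u=0$. The other two add up to
$$
2\re\{(\Sigma+\ii\Delta)G(u)(\Sigma'+\ii\Delta')\}=2g(u)(\Sigma\Sigma'-\Delta\Delta')-2h(u)(\Sigma\Delta'+\Sigma'\Delta).
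$$
Subtract the corresponding expression for $\widetilde P$ and use \eqref{eq:third}. It follows that $g(u)(\Delta\Delta'-\widetilde\Delta\widetilde\Delta')$ has a limit as $u\to0$, the same in every direction. Taking $u=tv$ shows that the quadratic form
$$
v\longmapsto\partial_vh(\xi)\,\partial_vh(\xi')-\partial_v\widetilde h(\xi)\,\partial_v\widetilde h(\xi')
$$
is a multiple of $Q$. By continuity, this holds for all nonzero $\xi,\xi'$. With $a=\nabla(h-\widetilde h)$ and $b=\nabla(h+\widetilde h)$, twice this form equals
$$
\{a(\xi)\cdot v\}\{b(\xi')\cdot v\}+\{b(\xi)\cdot v\}\{a(\xi')\cdot v\}.
$$

A product of two nonzero linear forms on $\mathbb R^2$ is never a multiple of a positive definite form. Taking $\xi'=\xi$ shows that, at each point, $a$ or $b$ vanishes. If $a(\xi)\ne0$ and $b(\xi')\ne0$, then $b(\xi)=0$, and the form is again such a product. Hence $a\equiv0$ or $b\equiv0$. The punctured plane is connected and $h,\widetilde h$ are odd, so $\widetilde h=h$ or $\widetilde h=-h$. Since $\varphi=G/(1+G)$, we obtain $\widetilde\varphi=\varphi$ or $\widetilde\varphi=\overline\varphi$.\qed

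\section{Linearization of the ranks}

From now on the increments have unit variances. We write $a\lesssim b$ if $a\le Cb$, where $C$ may depend on fixed quantities such as $c$ and the $\delta$ below. Put $z_k=(x_k,y_k)=n^{-1/2}Z_k$, $\varphi_n(\xi)=\varphi(n^{-1/2}\xi)$, and
$$
\widehat\mu(\xi)=\frac1n\sum_{k=1}^ne^{\ii\xi\cdot z_k},\qquad
\gamma(\xi)=\frac1n\sum_{k=0}^n|\varphi_n(\xi)|^k,\qquad
\omega(\xi)=\frac1{1+|\xi|}+n^{-1/2}.
$$
We use $\omega$ for scalar arguments too. By \eqref{eq:cramer} and direct integration, for $2\le K\le n^{1/2}$ and any disc $\mathcal O$ of radius $O(K)$,
\begin{equation}\label{eq:basic}
\gamma\lesssim\omega^2,\qquad(1-|\varphi_n|^2)\gamma^2\lesssim\omega^2/n,\qquad\int_{\mathcal O}\omega^2\lesssim\log K .
\end{equation}

Define the neighbour counts $H_j(K)=n^{-1}K^2\sum_k(1+K|z_k-z_j|)^{-3}$. Esseen's concentration inequality \cite{esseen} gives $\sup_z\pr(|z_k-z|\le1/K)\lesssim K^{-2}\int_{|\xi|\le K}|\varphi_n|^k$. Summing over $k$ and over a covering of the plane yields
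$$
\sup_z n^{-1}K^2\sum_{k=0}^n\E(1+K|z_k-z|)^{-3}\lesssim\log K.
$$
Ordering the indices on each side of $j$ and using the Markov property gives, for each fixed integer $q$,
\begin{equation}\label{eq:neighbours}
\E H_j(K)^q\lesssim\log^qK .
\end{equation}

Fix an even Schwartz function $\varrho$ whose Fourier transform $\widehat\varrho$ lies in $[0,1]$, equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $F$ be the empirical distribution function of $x_1,\ldots,x_n$, and let $F^N$ be its convolution with $N\varrho(N\cdot)$. Let $n^*$ be the largest power of two not exceeding $n$. Choose powers of two $M\to\infty$ with $M\le n^{1/2}$, and put $L=(F^M)'$. Call $x$ \emph{central} if $F^M(x)\in[1/20,19/20]$.

\begin{lemma}\label{lem:ranks}
For each $\delta>0$ there are a constant $A$ and events $\Omega_n$, of probability at least $1-\delta$ for large $n$, on which $\max_k|z_k|\le A$ and the following hold, together with their analogues for the second coordinate.

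(a) $|L|\le A$, and $|L(x+t)-L(x)|\lesssim\min(|t|^{1/3},\,|t|^{1/2}\log M,\,|t|M^{1/2}\log M)$.

(b) $|U_k-F^{n^*}(x_k)|\lesssim M^{-2}\log M$ and $|U_k-F^M(x_k)|\lesssim M^{-3/2}\log M$.

(c) If $x$ is central, then $|x|\le A$, $L(x)\ge1/A$, and $\{F^M(x_k)-F^M(x)\}/(x_k-x)\gtrsim1$ for all $x_k\ne x$.

(d) $|\widehat\mu(s,0)|\lesssim\omega(s)\log(2+|s|)$ for all real $s$.
\end{lemma}

\begin{proof}
Kolmogorov's inequality bounds $\max_k|z_k|$. For dyadic $1\le N\le n$, we have $F^{2N}-F^N=n^{-1}\sum_kf\{N(\cdot-x_k)\}$ for a fixed Schwartz function $f$. The Fourier transform of $f(N\cdot)$ is bounded by $a(s)=N^{-1}1\{N\le|s|\le4N\}$. We use Kac's moment method. For even $q$, order the $q$ time indices, apply Fourier inversion and sum over the gaps. This gives
$$
\E\{(F^{2N}-F^N)(x)\}^q\le q!\,C^q\int\prod_{j=1}^q\omega(t_j)^2a(t_j-t_{j+1})\dd t_1\cdots\dd t_q,\qquad t_{q+1}=0 .
$$
The integral equals $\langle\omega1\{|t|\le4qN\},\mathcal T^{q-1}(\omega a)\rangle$, where $\mathcal T$ is the operator on $L^2(\mathbb R)$ with kernel $\omega(t)a(t-t')\omega(t')$.

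Expand $\omega(t)\omega(t')$ into four terms. Since $\max(|t|,|t'|)\ge N/2$ on the support, the term without $n$ has Hilbert--Schmidt norm $O(N^{-3/2})$. The two mixed terms have Hilbert--Schmidt norm $O\{(nN)^{-1/2}\}$. The last has operator norm at most $\|a\|_1/n$. Thus $\|\mathcal T\|\lesssim b_N$, where $b_N=N^{-3/2}+(nN)^{-1/2}$. Also $\|\omega a\|_2\lesssim b_N$, and the first vector has norm $O(q^{1/2})$. The moment is therefore at most $(Cqb_N)^q$, which gives exponential tails on the scale $b_N$.

Take a union bound over all dyadic $N\le n$ and over grids of mesh $N^{-3}$ in $[-A-1,A+1]$. The interpolation error is $O(N^{-2})$, and so is the function outside this interval. With probability as close to one as required,
\begin{equation}\label{eq:dyadic}
\|F^{2N}-F^N\|_\infty\lesssim b_N\log(2N)\qquad\text{for all dyadic }N\le n .
\end{equation}
By Bernstein's inequality for band-limited functions, each derivative costs a factor $O(N)$. Since $b_N\lesssim N^{-3/2}$ for $N\le M$, summation gives (a). It also gives $\|(F^{n^*})'\|_\infty\lesssim\log n$.

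The Fourier--Stieltjes transforms of $F$ and $F^{n^*}$ agree on $[-n^*,n^*]$. Esseen's smoothing inequality \cite[\S\,XVI.3]{feller} therefore gives
$$
\|F-F^{n^*}\|_\infty\lesssim\|(F^{n^*})'\|_\infty/n^*\lesssim n^{-1}\log n\lesssim M^{-2}\log M .
$$
By \eqref{eq:dyadic}, $\|F^{n^*}-F^M\|_\infty\lesssim M^{-3/2}\log M$. Since $|U_k-F(x_k)|\le1/n$, part (b) follows.

By (a), $L$ is tight for locally uniform convergence. Its primitive $F^M$ converges in distribution, uniformly, to the Brownian occupation distribution function. Hence $L$ converges jointly with it to Brownian local time. Almost surely, this local time is continuous and strictly positive on the interior of the range \cite[Corollary~22.18]{kallenberg}. After enlarging $A$, we may thus assume that the set where $F^M\in[1/40,39/40]$ lies in $[-A,A]$, and that $L\ge1/A$ there. Then $F^M$ crosses this band only upwards, so the set is an interval. The ratio in (c) is at least $1/A$ if $x_k$ is in the interval, and at least $1/(80A)$ otherwise.

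For (d), write $\varphi_n$ for $\varphi_n(s,0)$. The mean of $\widehat\mu(s,0)$ is $O\{\omega(s)^2\}$, and its martingale differences are
$$
e^{\ii sx_{l-1}}\{e^{\ii s(x_l-x_{l-1})}-\varphi_n\}\,n^{-1}\sum_{k=0}^{n-l}\varphi_n^k .
$$
By \eqref{eq:basic}, they are $O\{\omega(s)\}$ and their conditional variances sum to $O\{\omega(s)^2\}$. Freedman's inequality \cite{freedman} gives exponential tails on the scale $\omega(s)$. Since $\widehat\mu$ is $A$-Lipschitz, a union bound over a grid with local spacing $(1+|s|)^{-1}$ proves (d).
\end{proof}

Write $L_1,L_2$ for the functions $L$ of the two coordinates, and put $D_j=\diag\{L_1(x_j),L_2(y_j)\}$. Call $j$ central if $x_j$ and $y_j$ are. On $\Omega_n$, for central $j$ and every $k$, the lemma gives
\begin{equation}\label{eq:linear}
|W_k-W_j-D_j(z_k-z_j)|\lesssim(|z_k-z_j|+1/M)^{3/2}\log M .
\end{equation}
By (b) and (c), every point $v$ of the segment joining $W_k-W_j$ to $D_j(z_k-z_j)$ also satisfies
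\begin{equation}\label{eq:segment}
1+K|v|\gtrsim1+K|z_k-z_j|,\qquad 1\le K\le2M .
\end{equation}

\section{Proofs of Proposition~\ref{prop:fit} and Theorem~\ref{thm:main}}

\begin{proof}[Proof of Proposition~\ref{prop:fit}]
Let $M$ be the largest power of two not exceeding $n^{1/2}$, and put $H_j=H_j(n^{1/2})\ge1$. Write $a\prec b$ if $a\lesssim\ell^Cb$. Fix $p\in\{2,3,4\}$ and $\boldsymbol\xi\in\Xi_{p,n}$; all bounds are uniform in $\boldsymbol\xi$. At least half of the $W_k$ lie in $[1/8,7/8]^2$, so $\sum_j\alpha_j\gtrsim n/\ell^2$. On $\Omega_n$, for large $n$, every $j$ with $\alpha_j>0$ is central.

\emph{Step 1: a deterministic matrix.} For $D\in\mathcal D_A$, define
$$
\Phi_j(D)=\sum_{k_2,\ldots,k_p}\prod_{a=2}^p\exp\{\ii\xi_a\cdot D(Z_{k_a}-Z_j)\}\,\psi\{D(Z_{k_a}-Z_j)/\ell\},
$$
where $k_1=j,k_2,\ldots,k_p$ are distinct. By the definition of $\psi$, each summand equals
$\int\exp(\ii\sum_{a=1}^p\lambda_a\cdot Z_{k_a})\dd\rho_D(\boldsymbol\lambda)$.
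Here $\rho_D$ is a probability measure on $\Xi_p$, supported within $O(1/\ell)$ of $(D\xi_1,\ldots,D\xi_p)$, with density $\prec1$. On its support, every nonempty proper subsum $s$ satisfies $1-|\varphi(s)|\gtrsim(\log\ell)^{-2}$. The mean of a summand therefore decays exponentially, at this rate, in the span of its time indices. Putting $\overline B(D)=\int B_p(\cdot\,;P)\dd\rho_D$, we obtain $\sum_j|\E\Phi_j(D)-\overline B(D)|\prec1$.

We claim that, for any deterministic set $\mathcal J$ of times,
\begin{equation}\label{eq:block}
\E\Bigl|\sum_{j\in\mathcal J}\{\Phi_j(D)-\overline B(D)\}\Bigr|^2\prec n .
\end{equation}
Two summands are independent unless their time spans share an increment. For overlapping pairs, the products of the absolute means sum to $\prec n$, by the exponential decay.

For the means of the products, fix an ordering of the $2p$ times, breaking ties arbitrarily. The earliest time contributes a factor $n$. Each gap contributes at most
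$$
\sum_{k=0}^n|\varphi(s-s')|^k\lesssim\min(n,1+|s-s'|^{-2}),
$$
where $s$ and $s'$ are the sums of the frequencies placed after the gap in the two tuples. Because the spans overlap, every gap splits at least one tuple. If it splits only one, then $s-s'$ is a nonempty proper subsum up to sign, and the factor is $\prec1$.

Consider the gaps that split both tuples. The $p-1$ successive partial sums of each tuple form a linear coordinate system on $\Xi_p$. Each such gap involves a partial sum that occurs in no earlier such gap. The corresponding differences $s-s'$ can therefore be taken as separate integration variables, with unit Jacobian. Each ranges over a disc of bounded radius and contributes $O(\log n)$. This proves \eqref{eq:block}.

\emph{Step 2: the random matrices.} The function $v\mapsto e^{\ii\xi_a\cdot v}\psi(v/\ell)$ and its gradient are $\prec(1+|v|)^{-5}$. By \eqref{eq:linear} and \eqref{eq:segment}, on $\Omega_n$ the numerator of $\widehat B_p$ differs from $\sum_j\alpha_j\Phi_j(D_j)$ by $\prec n^{-1/4}\sum_jH_j^3$. For noncentral $j$, truncate the entries of $D_j$ to $[1/A,A]$. The function $\Phi_j-\overline B$ and its gradient in $D$ are $\prec H_j^3$ on $\mathcal D_A$.

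Divide time into $O(n^{1/4})$ blocks of length at most $n^{3/4}$. In $\sum_j\alpha_j\{\Phi_j(D_j)-\overline B(D_j)\}$, replace $\alpha_j$ and $D_j$ by their values at the first index $j'$ of the block. Then round the matrix to a grid of mesh $n^{-1/20}$. By Lemma~\ref{lem:ranks}, term $j$ changes by
$$
\prec(|z_j-z_{j'}|^{1/3}+n^{-1/20})H_j^3 .
$$
This has mean $\prec n^{-1/24}$, by \eqref{eq:neighbours} and the Cauchy--Schwarz inequality. The grid has $O(n^{1/10})$ points. By \eqref{eq:block}, the maximum over the grid of the modulus of each block sum has mean $\prec n^{1/2+1/20}$. All blocks together contribute $\prec n^{4/5}$. Hence
$$
\E\Bigl\{1_{\Omega_n}\Bigl|\widehat B_p(\boldsymbol\xi)-\frac{\sum_j\alpha_j\overline B(D_j)}{\sum_j\alpha_j}\Bigr|\Bigr\}\prec n^{-1/24}.
$$

\emph{Step 3: a single matrix.} On $\Omega_n$, the points $z_j$ with $\alpha_j>0$ are within $O(1/\ell)$ of each other, by Lemma~\ref{lem:ranks}(b) and (c). Their matrices are therefore within $O(\ell^{-1/3})$ of one of them, say $D$. The gradient of $B_p$ on the relevant region and the volume of $\Xi_{p,n}$ are bounded by powers of $\log\ell$. Also $B_p(D\xi_1,\ldots,D\xi_p;P)=B_p(\boldsymbol\xi;P^D)$. Consequently,
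$$
\E\Bigl\{1_{\Omega_n}\int_{\Xi_{p,n}}|\widehat B_p-B_p(\cdot\,;P^D)|\Bigr\}\lesssim\ell^{-1/3}(\log\ell)^C=o(\ell^{-1/4}).
$$
Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The sets $\mathcal M_k$ increase and are weakly compact, since bounded second moments preserve zero means in the limit. Within $\mathcal M_k$, weak convergence implies locally uniform convergence of the spectra.

Fix $\delta$, and take $A$ from Proposition~\ref{prop:fit}. The distance from $P^D$ to the product of its marginals is continuous on $\mathcal D_A$, and is either always zero or never zero. Thus all these laws belong to one $\mathcal M_{k_0}$. On the event in Proposition~\ref{prop:fit}, we have $\widehat P_n\in\mathcal M_{k_0}$ and, for some $D^{(n)}\in\mathcal D_A$,
$$
\sum_{p=2}^4\int_{\Xi_{p,n}}|B_p(\cdot\,;\widehat P_n)-B_p(\cdot\,;P^{D^{(n)}})|\le2\ell^{-1/4}.
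$$

Take any outcomes in these events along a sequence $n\to\infty$. Along a subsequence, $\widehat P_n\to P'\in\mathcal M_{k_0}$ and $D^{(n)}\to D$. The spectra of $P'$ and $P^D$ agree, so Proposition~\ref{prop:identify} gives $P'=P^D$ or $P'=(P^-)^D$. The normalization $\circ$ is continuous at laws with continuous marginals. Hence the minimum in the theorem tends to zero along the subsequence. The product laws are both open and closed in $\mathcal M_{k_0}$, so eventually $\widehat P_n$ is a product exactly when $P$ is. Both conclusions therefore hold uniformly on these events, and $\delta$ was arbitrary.
\end{proof}

\section{Quadratic functionals of the walk}

Define
$$
T(\theta,g)=\frac1{n^2}\sum_{j,k}e^{\ii\theta\cdot z_j}\int g(\xi)e^{\ii\xi\cdot(z_k-z_j)}\dd\xi,\qquad
\mathcal S(\xi)=\frac1n\re\frac{1+\varphi_n(\xi)}{1-\varphi_n(\xi)} .
$$
For a random variable, $\|\cdot\|_2$ denotes the root mean square.

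\begin{lemma}\label{lem:quadratic}
Let $2\le K\le n^{1/2}$, let $A'$ be fixed, and let $g$ be deterministic with $|g|\le1$. The following bounds are uniform in $\theta\in\mathbb R^2$.

(a) If $g$ is supported in any disc of radius $A'K$, then $\|T(\theta,g)\|_2\lesssim\omega(\theta)\log K$.

(b) If $g$ is supported in $K/A'\le|\xi|\le A'K$, then $\|T(\theta,g)-\widehat\mu(\theta)\int g\mathcal S\|_2\lesssim K^{-1}\log K$.
\end{lemma}

\begin{proof}
For deterministic $|a_j|\le1$, we have $\E|n^{-1}\sum_ja_je^{\ii\theta\cdot z_j}|^2\le2\gamma(\theta)$. The diagonal of $T$ is $n^{-1}\widehat\mu(\theta)\int g$, which has norm $O\{\omega(\theta)\}$. The sum over $j>k$ equals the sum over $j<k$ with $g(\theta-\cdot)$ in place of $g$. By telescoping, the sum over $j<k$ is
\begin{equation}\label{eq:martingale}
\frac1n\sum_je^{\ii\theta\cdot z_j}\int g\,\frac1n\sum_{k=1}^{n-j}\varphi_n^k+\sum_{l=2}^n\Delta_l .
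\end{equation}
Here, with $\sigma_l(\xi)=n^{-1}\sum_{j<l}e^{\ii\xi\cdot(z_{l-1}-z_j)}$, the martingale differences are
$$
\Delta_l=e^{\ii\theta\cdot z_{l-1}}\int g(\xi)\{e^{\ii\xi\cdot(z_l-z_{l-1})}-\varphi_n(\xi)\}\Bigl\{\frac1n\sum_{k=0}^{n-l}\varphi_n(\xi)^k\Bigr\}\sigma_l(\xi-\theta)\dd\xi .
$$

The first term of \eqref{eq:martingale} has norm $O\{\omega(\theta)\log K\}$, by \eqref{eq:basic}. Ordering two indices gives $|\E\sigma_l(u)\overline{\sigma_l(v)}|\le\gamma(u-v)\{\gamma(u)+\gamma(v)\}$. Independence of the last increment, the Cauchy--Schwarz inequality and \eqref{eq:basic} now yield
\begin{equation}\label{eq:variance}
\sum_l\E|\Delta_l|^2\lesssim\iint\omega(\xi)\,\omega(\xi')\,\omega(\xi-\xi')^2\,\omega(\xi-\theta)^2\dd\xi'\dd\xi ,
\end{equation}
where both variables range over the support of $g$. We use \eqref{eq:basic} and the inequality $\omega(u)\omega(v)\lesssim\omega(u+v)\{\omega(u)+\omega(v)\}$. They give
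$$
\int\omega(\xi')\omega(\xi-\xi')^2\dd\xi'\lesssim\omega(\xi)\log K,\qquad
\int\omega(\xi)^2\omega(\xi-\theta)^2\dd\xi\lesssim\omega(\theta)^2\log K .
$$
This proves (a).

In (b), $|\int g\mathcal S|\lesssim1$, so (a) suffices when $|\theta|\ge K/(2A')$. Otherwise $|\xi|$ is of order $K$ on the supports of both $g$ and $g(\theta-\cdot)$. There $\omega\lesssim1/K$ and $n(1-|\varphi_n|)\gtrsim K^2$. Thus \eqref{eq:variance} is $O(K^{-2}\log^2K)$, and extending the geometric sums in \eqref{eq:martingale} to infinity costs $O(K^{-2})$. With $\Gamma=\varphi_n/\{n(1-\varphi_n)\}$, what remains of $T$ is
$$
\widehat\mu(\theta)\int g(\xi)\{n^{-1}+\Gamma(\xi)+\Gamma(\theta-\xi)\}\dd\xi .
$$
At $\theta=0$ the expression in braces is $\mathcal S(\xi)$. Centring gives $|\nabla\varphi_n(\xi)|\lesssim|\xi|/n$, so $|\nabla\Gamma|\lesssim K^{-3}$ between $-\xi$ and $\theta-\xi$. The remaining error has norm $O\{\omega(\theta)|\theta|/K\}=O(1/K)$.
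\end{proof}

\section{The rank periodogram}

Let $\beta_1=\chi(F^M)^2$, with $\chi$ extended by zero, and define $\beta_2$ likewise for the second coordinate. Put $\beta(z_j)=\beta_1(x_j)\beta_2(y_j)$.

\begin{lemma}\label{lem:periodogram}
If $g$ is supported in $1/2\le|\xi|\le3$ and $2\le K\le M$, then
$$
\E\Bigl\{1_{\Omega_n}\Bigl|\mathcal I_K(g)-\frac1n\sum_j\beta(z_j)\int g(\xi/K)\,\mathcal S(D_j\xi)\dd\xi\Bigr|\Bigr\}\lesssim\|g\|_{C^8}\frac{\log^7M}K ,
$$
where the sum is over central $j$.
\end{lemma}

\begin{proof}
Take $\|g\|_{C^8}=1$ and work on $\Omega_n$.

\emph{Step 1: Taylor expansion.} Put $\chi_j=\chi(U_j)\chi(V_j)$ and $\Lambda(v)=\int g(\xi/K)e^{\ii\xi\cdot v}\dd\xi$. Then $\mathcal I_K(g)=n^{-2}\sum_{j,k}\chi_j\chi_k\Lambda(W_k-W_j)$. Derivatives of $\Lambda$ of order $q\le2$ are $O\{K^{2+q}(1+K|v|)^{-8}\}$. Both $\chi_j$ and $\beta(z_j)$ vanish unless $j$ is central, and $|\chi_j\chi_k-\beta(z_j)|\lesssim|W_k-W_j|+1/K$. Define
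$$
e_1(x,x')=F^{n^*}(x')-F^{n^*}(x)-L_1(x)(x'-x),
$$
and define $e_2$ similarly. Lemma~\ref{lem:ranks}(b), \eqref{eq:linear} and \eqref{eq:segment} show that $\mathcal I_K(g)$ equals
\begin{equation}\label{eq:taylor}
\frac1{n^2}\sum_{j,k}\beta(z_j)\bigl[\Lambda+e_1(x_j,x_k)\,\partial_1\Lambda+e_2(y_j,y_k)\,\partial_2\Lambda\bigr]\{D_j(z_k-z_j)\}
\end{equation}
up to $O\{K^{-1}\log^2M\cdot n^{-1}\sum_jH_j(K)\}$. By \eqref{eq:neighbours}, this error has mean $O(K^{-1}\log^3M)$.

\emph{Step 2: separating the local times.} Multiply $g(D^{-1}\xi/K)/\det D$ by a smooth cutoff in $D=\diag(a,b)$, equal to one on $\mathcal D_A$ and supported in $\mathcal D_{2A}$. Fourier inversion in $(a,b)$ gives
$$
g(D^{-1}\xi/K)/\det D=\int_{\mathbb R^2}g_\lambda(\xi)e^{\ii(\lambda_1a+\lambda_2b)}\dd\lambda,\qquad D\in\mathcal D_A .
$$
The functions $g_\lambda$ are deterministic and supported where $|\xi|$ is of order $K$. Their derivatives of order $q\le2$ are $O\{K^{-q}(1+|\lambda|)^{-6}\}$.

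For $b=1,2$, write $\beta_b(x)e^{\ii\lambda_bL_b(x)}=\int f_{b,\lambda}(s)e^{\ii sx}\dd s$. The left side is bounded and supported in $[-A,A]$. Plancherel's identity for its increments over $1/N$ and Lemma~\ref{lem:ranks}(a) give, for $N\ge1$,
$$
\int_{N\le|s|\le2N}|f_{b,\lambda}|^2\lesssim(1+|\lambda|)^2\min(N^{-1},MN^{-2})\log^2M .
$$
Put $\tau(s)=(1+|s|)^{-1-1/\log M}$. Then $\int\tau\lesssim\log M$ and $\int|f_{b,\lambda}|^2/\tau\lesssim(1+|\lambda|)^2\log^3M$.

Suppose that a random field satisfies $\|1_{\Omega_n}\mathcal Z_\lambda(\theta)\|_2\le\epsilon(1+|\lambda|)^{-6}$ for all $\lambda$ and $\theta=(\theta_1,\theta_2)$. The Cauchy--Schwarz inequality in $\theta$, with weight $\tau(\theta_1)\tau(\theta_2)$, gives
\begin{equation}\label{eq:transfer}
\E\Bigl\{1_{\Omega_n}\Bigl|\iint f_{1,\lambda}(\theta_1)f_{2,\lambda}(\theta_2)\mathcal Z_\lambda(\theta)\dd\theta\dd\lambda\Bigr|\Bigr\}\lesssim\epsilon\log^4M .
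\end{equation}
This step needs no independence between the local times and the field.

\emph{Step 3: the leading term.} The term involving $\Lambda$ itself in \eqref{eq:taylor}, minus the sum in the lemma, is the integral in \eqref{eq:transfer} with $\mathcal Z_\lambda(\theta)=T(\theta,g_\lambda)-\widehat\mu(\theta)\int g_\lambda\mathcal S$. Lemma~\ref{lem:quadratic}(b) gives $\epsilon\lesssim K^{-1}\log K$.

\emph{Step 4: the first-order terms.} By symmetry it suffices to treat $e_1$. We have
$$
e_1(x,x+t)=\frac1{2\pi}\int\widehat\mu(-s,0)e^{\ii sx}\Bigl\{\widehat\varrho(s/n^*)\frac{e^{\ii st}-1}{\ii s}-\widehat\varrho(s/M)\,t\Bigr\}\dd s .
$$
Apply Step 2 to $\ii\xi^{(1)}g(\xi)$, and call the resulting functions $h_\lambda$. The $e_1$ term of \eqref{eq:taylor} is the integral in \eqref{eq:transfer} with
\begin{align*}
\mathcal Z_\lambda(\theta)&=\frac1{2\pi}\int_{|s|\le2n}\widehat\mu(-s,0)\,T\{\theta+(s,0),h_{\lambda,s}\}\dd s,\\
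h_{\lambda,s}(\xi)&=K\widehat\varrho(s/n^*)\frac{h_\lambda\{\xi-(s,0)\}-h_\lambda(\xi)}{\ii s}-\ii K\widehat\varrho(s/M)\,\partial_1h_\lambda(\xi).
\end{align*}

The function $h_{\lambda,s}$ is supported in two discs of radius $O(K)$. We suppress the common factor $(1+|\lambda|)^{-6}$ in the following bounds. For $|s|\le K$, both cutoffs equal one, and Taylor's theorem gives $\|h_{\lambda,s}\|_\infty\lesssim|s|/K$. The bound is $O(1)$ for $K<|s|\le2M$ and $O(K/|s|)$ for $|s|>2M$. In all three ranges, $\omega(s)\|h_{\lambda,s}\|_\infty\lesssim1/(K+|s|)$. Lemmas~\ref{lem:ranks}(d) and~\ref{lem:quadratic}(a) now give
$$
\epsilon\lesssim\log K\int_{|s|\le2n}\frac{\log(2+|s|)\,\omega(\theta_1+s)}{K+|s|}\dd s\lesssim\log K\Bigl(\frac{\log^2K}K+\frac{\log^2n}{n^{1/2}}\Bigr)\lesssim\frac{\log^3M}K ,
$$
uniformly in $\theta$. The middle inequality follows by splitting into $|s|\le K$ and dyadic ranges beyond. An application of \eqref{eq:transfer} finishes the proof.
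\end{proof}

\section{Proofs for Section~\ref{sec:kendall}}

Write $e_\vartheta=(\cos\vartheta,\sin\vartheta)$ and $\mathcal A_n=n^{-1}\sum_j\beta(z_j)/\{(1-r^2)^{1/2}\det D_j\}$, summing over central $j$. At least half of the $\chi_j$ equal one, so $\mathcal A_n$ is bounded above and away from zero on $\Omega_n$.

\begin{proof}[Proof of Theorem~\ref{thm:kappa}]
Take $K\le M<2K$. Since $K=o(n^{1/2})$, we have $K^2\mathcal S(K\xi)-4/Q(\xi)\to0$ uniformly on compact sets that avoid zero. For fixed smooth $g$, Lemma~\ref{lem:periodogram} gives, on $\Omega_n$,
$$
\mathcal I_K(g)=\frac1n\sum_j\beta(z_j)\int\frac{4g(\xi)}{Q(D_j\xi)}\dd\xi+o_p(1).
$$
Because $I_n\ge0$, approximation from above and below extends this to the indicators of the sets $\{1\le|\xi|\le2,\ \pm\xi^{(1)}\xi^{(2)}>0\}$. By \eqref{eq:angle}, their main terms are $(8\log2)\mathcal A_n\arccos(\pm r)$. Finally, $\arccos(-r)-\arccos r=2\arcsin r$ and $\arccos(-r)+\arccos r=\pi$. Since $\delta$ is arbitrary, the theorem follows.
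\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
For fixed $K$, \eqref{eq:kappa} defines a functional $\kappa_K(\nu)$ that is continuous at every copula. Its denominator is positive because the Fourier transform of the tapered measure is analytic and nonzero at the origin. By Section~\ref{s:stable}, $\widehat\kappa_K$ converges in distribution to $\kappa_K(\nu_\infty)$, where $\nu_\infty$ is built from the limit process.

For Brownian motion, $\kappa_K(\nu_\infty)\pto(2/\pi)\arcsin r$ as $K\to\infty$. Otherwise, taking $K_j\to\infty$ and sufficiently large $n_j\ge K_j^4$ would contradict Theorem~\ref{thm:kappa} for Gaussian walks. Convergence in probability is preserved under an absolutely continuous change of measure. The portmanteau theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $M$ be the largest power of two not exceeding $n^{1/2}$, so that $mK\le M$ for large $n$. Let $g$ be $g_0$ or $g_1$, and let $s(\vartheta)$ be its angular factor, $1$ or $-s_J$. We have $|c_l|\le2$, $\|g\|_{C^8}\lesssim J^8$ and $\int|s|\lesssim1$. Define the even function
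$$
\Psi_v(u)=u^2\re\frac{1+\varphi(uv)}{1-\varphi(uv)},\qquad\Psi_v(0)=\frac4{Q(v)} .
$$
Lemma~\ref{lem:periodogram} in polar coordinates gives, on $\Omega_n$,
$$
\sum_lc_l\,\mathcal I_{lK}(g)=\frac1n\sum_j\beta(z_j)\iint w(t)s(\vartheta)\sum_lc_l\Psi_{D_je_\vartheta}\Bigl(\frac{lKt}{n^{1/2}}\Bigr)\frac{\dd t}t\dd\vartheta+O_p\Bigl\{\frac{\log(2m)\log^{23}n}K\Bigr\}.
$$
Up to sign, $\binom{2m}m\{\Psi_v(0)-\sum_lc_l\Psi_v(lu)\}$ is the central difference of $\Psi_v$ of order $2m$ with step $u$. Hence
\begin{equation}\label{eq:richardson}
\Bigl|\sum_lc_l\Psi_v(lu)-\Psi_v(0)\Bigr|\le u^{2m}\sup_{[-mu,mu]}|\Psi_v^{(2m)}| .
\end{equation}

The vectors $v=D_je_\vartheta$ lie in a fixed annulus, and
$$
u^{-2}\{1-\varphi(uv)\}=\int_0^1(1-t)\E\{(v\cdot\zeta_1)^2e^{\ii tuv\cdot\zeta_1}\}\dd t
$$
is bounded away from zero for small $u$. In case (b), this function has $2m$ bounded derivatives, so \eqref{eq:richardson} is $O\{(K/n^{1/2})^{2m}\}=O(1/K)$. In case (a), $\Psi_v$ extends to a bounded holomorphic function on a fixed disc. Cauchy's estimate then bounds \eqref{eq:richardson} by $(CmK/n^{1/2})^{2m}=o(1/n)$.

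We may therefore replace the inner sum by $4/Q(D_je_\vartheta)$. As a function of $\vartheta$, this is bounded and holomorphic on a fixed strip, so its Fourier coefficients decay exponentially. Replacing $s_J$ by $\sgn(\sin2\vartheta)$ thus costs $O(e^{-J/C})=o(1/n)$. By \eqref{eq:angle}, the numerator and denominator of $\widetilde\kappa$ equal $16\mathcal A_n\arcsin r$ and $8\pi\mathcal A_n$, each up to $O_p\{K^{-1}\log(2m)\log^{23}n\}$. Substituting the values of $m$ and $K$ proves both statements.
\end{proof}

\end{document}
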